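# Exact Gaussianization in Nine Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussianization flow alternates rotations with monotone transformations of single coordinates. Existing guarantees say that such flows can bring a distribution arbitrarily close to a Gaussian. We ask whether finitely many layers can reach the Gaussian exactly. We prove that a distribution on $\mathbb R^D$ is mapped to $\mathcal N(0,I)$ by a finite flow with continuous invertible layers if and only if it has no atoms and has full support. Nine layers then suffice, in every dimension. One fixed Householder reflection can serve as every rotation after the first, and the first can be omitted when the distribution has a density. In general the layers must be rough: for some continuous positive densities, no finite flow with locally Lipschitz inverse layers is exact, and layers with a fixed Hölder exponent need depth at least of order $\log D$.

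## 1 INTRODUCTION

In one dimension, Gaussianization takes a single step: if $X$ has a continuous CDF $F$, then $\Phi^{-1}(F(X))$ is exactly standard normal. In higher dimensions, iterative Gaussianization (Chen and Gopinath, 2001; Laparra et al., 2011) repeats this step in a sequence of rotated frames, and the Gaussian appears as a limit. Meng et al. (2020) made the steps jointly trainable. They proved that the resulting *Gaussianization flows* can converge in distribution as the depth grows, for continuous densities that are bounded below on a compact support. We ask whether the limit is needed. Can finitely many rotations and univariate monotone maps, chosen jointly, finish the job?

Existing work does not answer this question. Universality theorems for flows are approximation theorems (Teshima et al., 2020; Draxler et al., 2024; Álvarez-López et al., 2026). Koehler et al. (2021) achieve constant depth with affine couplings, but their layers degenerate as the error tends to zero. Exact transport is classical when arbitrary functions of several variables are available, through conditional CDFs (Rosenblatt, 1952) or the homeomorphic measures theorem (Oxtoby and Ulam, 1941; Goffman and Pedrick, 1975). For Gaussianization itself, the closest result is negative. Draxler et al. (2023) count the parameters of flows with linear marginal maps. They conclude that representing a general Gaussian exactly takes $\Omega(D)$ layers when the rotations are random or are single Householder reflections.

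We show that nine layers are enough once the marginal maps may be arbitrary increasing homeomorphisms. This holds in every dimension and for every distribution that any homeomorphism can Gaussianize, including distributions without a density. In particular, the Householder lower bound does not extend to nonlinear marginal maps. The result strengthens the homeomorphic measures theorem on $\mathbb R^D$, since the homeomorphism is now built from $9D$ monotone functions of one variable.

Our theorem is an analogue of the superposition theorem of Kolmogorov (1957), with no extra coordinates and with every step invertible. Like Kahane's (1975) proof of that theorem, ours uses Baire category, although here there is no linear structure with which to add up corrections. We also prove a counterpart of Vitushkin's (1954) smoothness obstruction. It implies that, for some densities, iterative Gaussianization does not terminate under any choice of rotations, even though nine jointly chosen layers are exact.

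## 2 BACKGROUND

### 2.1 Gaussianization Flows

Let $\gamma=\mathcal N(0,I)$, with density $\varphi$, and let $T_\#\mu$ denote the law of $T(X)$ for $X\sim\mu$. A *marginal layer* is a map
$$\Psi(x)=(\psi_1(x_1),\dots,\psi_D(x_D)),$$
where each $\psi_k$ is an increasing homeomorphism of $\mathbb R$. Marginal layers form a group $\mathcal G$. Writing composition as a product, an *$L$-layer flow* is
$$T=\Psi_LR_L\cdots\Psi_1R_1,$$
with $\Psi_\ell\in\mathcal G$ and $R_\ell$ orthogonal. As usual in this literature, we call all orthogonal matrices rotations. The flow *Gaussianizes* $\mu$ if $T_\#\mu=\gamma$.

The *kernel layers* of Meng et al. (2020) are the marginal layers with coordinates of the form
$$\psi(t)=\Phi^{-1}\Big(\frac1K\sum_{j=1}^K\sigma\Big(\frac{t-m_j}{h_j}\Big)\Big),$$
where $\sigma$ is the sigmoid. Their rotations are built from Householder reflections $I-2vv^\top/\|v\|^2$.

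We call a distribution *regular* if it has full support and its $D$ marginals have no atoms. Every positive density defines a regular distribution.

### 2.2 Baire Category

A set is *meager* if it is a countable union of nowhere dense sets, and *comeager* if its complement is meager. In a Polish space, no nonempty open set is meager. Hence any two comeager sets intersect.

The space $\mathcal P$ of distributions on $\mathbb R^D$ is Polish under weak convergence, which the Prokhorov distance metrizes. We give $\mathcal G$ the topology of pointwise convergence. By monotonicity this is also the topology of locally uniform convergence, and it makes $\mathcal G$ a Polish group. In particular, inversion is continuous. For fixed rotations, $T_\#\mu$ is continuous in the layers of $T$, and it is also continuous in $\mu$.

## 3 METHOD

We transform both the data and the Gaussian, and make them meet in the middle. If five layers reach a comeager set of distributions from each side, then some distribution is reached from both. This is the idea behind the theorem of Pettis (1950).

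To obtain a comeager set, we must show that arbitrarily small changes to the layers of *any* given flow can approximate every distribution in some open set. There are two difficulties:

- A univariate map acts on a whole slab of space, whereas we need to reshape small regions independently.
- Independent reshaping preserves the mass of each region, whereas these masses vary over an open set of distributions.

Throughout, $R$ is a fixed rotation with no zero entry. A Householder reflection with a Gaussian random vector $v$ has this property almost surely, and it satisfies $R^\top=R$. All proofs are in Appendix A.

### 3.1 Building Blocks that Act Cell by Cell

A *block* is a three-layer map
$$B=E\,R^\top\,\Psi\,R\,C,\qquad (C,\Psi,E)\in\mathcal G^3.$$
The inverse of a block is again a block. We use $C$ to contract each cell of a grid almost to a point. After the rotation, these points differ in every coordinate, so $\Psi$ can treat each cell separately. Finally, $E$ expands the points back into cells.

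For this to work, $R^\top\Psi R$ must carry one product grid onto another, and we cannot expect that of finite grids. We therefore use a countable dense product grid, which a small perturbation of $\Psi$ makes exactly invariant. Opening each grid coordinate into an interval, in the manner of Denjoy (1932), turns the cells into products of gaps of a Cantor set.

### 3.2 Exchanging Mass between Cells

In this construction a block does not move mass from one cell to another. We therefore use two blocks in succession, and make the output Cantor set of the first disjoint from the input Cantor set of the second. The two families of cells then overlap. By compactness, finitely many of them form a connected network that touches all the others. Any sufficiently small change of masses can be routed through this network.

### 3.3 Nine Layers Gaussianize Exactly

**Theorem 1.** *Let $R$ be a $D\times D$ rotation with no zero entry.*

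*(i) For any regular distributions $\mu$ and $\nu$, there are marginal layers $\Psi_1,\dots,\Psi_9$ such that*
$$\big(\Psi_9R^\top\Psi_8R\,\Psi_7R^\top\Psi_6R\,\Psi_5R^\top\Psi_4R\,\Psi_3R^\top\Psi_2R\,\Psi_1\big)_\#\mu=\nu .$$

*(ii) A distribution is Gaussianized by some finite flow if and only if it has no atoms and has full support. In that case nine layers suffice, with $R_2,\dots,R_9$ as in (i) and with Haar-almost any $R_1$.*

The support condition arises only because flows are homeomorphisms of $\mathbb R^D$. A density that is positive on an open box and zero elsewhere is also covered, provided the first layer may map that box onto $\mathbb R^D$.

Theorem 1 has two consequences for the architecture of Meng et al. (2020). First, kernel layers of growing width can converge, layer by layer, to an exact invertible solution.

**Corollary 1.** *Let $\mu$ have no atoms and full support. There are a homeomorphism $T$ with $T_\#\mu=\gamma$ and nine-layer flows $T_K$, with fixed rotations and kernel layers having $K$ anchor points, such that $T_K\to T$ and $T_K^{-1}\to T^{-1}$ locally uniformly. Each layer of $T_K$ converges in $\mathcal G$.*

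Second, consider $n\times n$ images tiled by $r\times r$ patches, where $r\ge2$ divides $n$. A *patch-based rotation* is block diagonal with respect to this tiling, after the tiling is shifted circularly by a chosen horizontal or vertical amount.

**Corollary 2.** *The depth needed to Gaussianize every regular distribution with patch-based rotations is at least $\lfloor n/2\rfloor/(2r-2)$ and at most $32n/r$.*

### 3.4 Exact Layers Must Be Rough

Theorem 1 is an existence result. Its layers need not be absolutely continuous, so the layerwise Jacobian formula need not apply to them. Some roughness is unavoidable, even for mild densities.

**Theorem 2.** *Let $D\ge2$ and let $s\ge0$ be an integer. There is a $C^s$ density $p$ with $\frac12\le p/\varphi\le\frac32$ that has the following property. If an $L$-layer flow with arbitrary rotations Gaussianizes $p$, and its inverse marginal layers are locally $\alpha$-Hölder with $0<\alpha\le1$, then*
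$$\alpha^{L-1}\le\frac{s+1}{D}.$$

For $s<D-1$, this rules out locally Lipschitz inverse layers at every finite depth. For $\alpha<1$, it gives
$$L\ge1+\frac{\log(D/(s+1))}{\log(1/\alpha)}.$$

**Corollary 3.** *Let $s<D-1$. Started from the density of Theorem 2, iterative Gaussianization with exact marginal CDFs does not reach $\gamma$ in finitely many steps, for any choice of rotations.*

## 4 CONCLUSION

Nine marginal layers, applied alternately in two fixed frames, Gaussianize every positive density exactly. With one initial rotation they do the same for every distribution that has no atoms and has full support. Locally bi-Lipschitz layers cannot achieve this at any finite depth when $D\ge2$.

We do not know whether nine is optimal. Appendix A.5 shows that at least three layers are needed for $D\ge2$. It also remains open whether smooth positive densities admit exact flows with Hölder layers.

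## A PROOFS

### A.1 Blocks Reshape Cells Independently

In this subsection, a subscript $k$ on a marginal layer denotes its $k$-th coordinate function. A set of points is in *general position* if any two of them differ in every coordinate. We begin with a classical back-and-forth argument of Fréchet and Brouwer (see Hurewicz and Wallman, 1941, Chapter IV).

**Lemma 1.** *Let $P\subset\mathbb R^D$ be countable, dense and in general position. Then the layers $\Psi$ with $\Psi(P)=P$ are dense in $\mathcal G$.*

*Proof.* Fix $\Psi^0\in\mathcal G$, a finite set $S\subset\mathbb R$ and $\eta>0$. Choose a finite set $P_0\subset P$ such that, for every $k$ and every $t\in S$, some $x,x'\in P_0$ satisfy
$$x_k<t<x'_k,\qquad \Psi^0_k(x'_k)-\Psi^0_k(x_k)<\eta.$$
Send each $x\in P_0$ to a point of $P$ within $\eta$ of $\Psi^0(x)$, close enough that all $D$ coordinate orders are preserved.

A finite partial map of $P$ that preserves these orders extends to any further point, because the permissible images form a nonempty open box, which meets $P$. The same holds for its inverse. Alternating along an enumeration of $P$ gives a bijection of $P$ that preserves every coordinate order.

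In coordinate $k$, this bijection induces an increasing bijection of a dense subset of $\mathbb R$ onto itself, which extends to a homeomorphism $\Psi_k$. Monotonicity gives $|\Psi_k-\Psi_k^0|<2\eta$ on $S$. ∎

Next we treat finitely many cells. Storing a cell label and the position within the cell at different scales is a device also used by Koehler et al. (2021).

For each $k$, let $\mathcal I_k$ be a finite family of disjoint open intervals, possibly unbounded, with a strictly increasing labeling $c_k:\mathcal I_k\to\mathbb R$. For a box $I=\prod_kI_k$ with $I_k\in\mathcal I_k$, write $c(I)=(c_k(I_k))_k$. Let $\mathcal J_k$, $d_k$ and $d(J)$ be a second system of the same kind.

**Lemma 2.** *Let $I^1,\dots,I^n$ be boxes of the first system and $J^1,\dots,J^n$ boxes of the second. Suppose that the points $Rc(I^i)$ are distinct and in general position, and that some $\Psi^*\in\mathcal G$ satisfies*
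$$\Psi^*(Rc(I^i))=Rd(J^i)\qquad\text{for all } i.$$
*Let $\mu_i$ be a distribution on $I^i$ with atomless first marginal, and let $\nu_i$ be a distribution on $J^i$. Then, for every $\epsilon>0$ and every finite $S\subset\mathbb R$, there is a block $B=ER^\top\Psi RC$ such that:*

*(a) each $B_\#\mu_i$ is within Prokhorov distance $\epsilon$ of $\nu_i$;*

*(b) for every $k$, we have $|C_k-c_k(I)|<\epsilon$ on $S\cap I$ for $I\in\mathcal I_k$, $|E_k^{-1}-d_k(J)|<\epsilon$ on $S\cap J$ for $J\in\mathcal J_k$, and $|\Psi_k-\Psi_k^*|<\epsilon$ on $\mathbb R$.*

*Proof.* By approximation, we may assume that $\nu_i=\sum_jw_{ij}\delta_{y^{ij}}$ is finitely supported in $J^i$, with positive weights and with $y_1^{i1}<y_1^{i2}<\cdots$. Cut $I^i$ along the first coordinate into consecutive open slabs with $\mu_i$-masses $w_{i1},w_{i2},\dots$. In slab $j$, choose a compact box $A^{ij}$ of mass at least $(1-\epsilon)w_{ij}$.

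Let $(\tau_1,\dots,\tau_D)=(\tau,\tau^2,\dots,\tau^2)$ with $\tau>0$ small. In each $I\in\mathcal I_k$, choose a compact interval that contains $S\cap I$ and every $k$-th side of a box $A^{ij}$ lying in $I$. On that interval set
$$C_k(t)=c_k(I)+\tau_kt.$$
For small $\tau$, this function is increasing on the union of the chosen intervals, so it extends to an increasing homeomorphism. In the same way, set $E_k^{-1}(t)=d_k(J)+\tau_kt$ on a compact subinterval of each $J\in\mathcal J_k$ that contains $S\cap J$ and all $y^{ij}_k\in J$. The first two bounds in (b) hold for small $\tau$.

Let $h=Re_1$, which has no zero entry. Then
$$RC(x)=Rc(I^i)+\tau x_1h+O(\tau^2)\qquad\text{uniformly for }x\in A^{ij},$$
$$z^{ij}:=RE^{-1}(y^{ij})=Rd(J^i)+\tau y_1^{ij}h+O(\tau^2).$$

Fix $k$. Independently of $\tau$, choose bounded open intervals $W_i\ni(Rc(I^i))_k$ with disjoint closures, such that each $\Psi^*_k(W_i)$ has length less than $\epsilon$. For small $\tau$ and each $i$:

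- the $k$-th projections of the sets $RC(A^{ij})$ are disjoint compact intervals in $W_i$;
- the numbers $z_k^{ij}$ are distinct points of $\Psi_k^*(W_i)$;
- both lists increase with $j$ if $h_k>0$, and both decrease if $h_k<0$.

We can therefore alter $\Psi_k^*$ inside each $W_i$ to obtain an increasing homeomorphism $\Psi_k$ that sends the $j$-th interval into an arbitrarily small neighborhood of $z_k^{ij}$. This gives the last bound in (b).

The map $ER^\top$ is continuous and sends $z^{ij}$ to $y^{ij}$. For small enough neighborhoods, $B(A^{ij})$ thus lies within $\epsilon$ of $y^{ij}$, which proves (a). ∎

A *Cantor set* $\Gamma\subset\mathbb R$ is a nonempty compact, perfect, nowhere dense set. Its *gaps* are the components of $\mathbb R\setminus\Gamma$. Two gaps are unbounded, and the others form a countable dense linear order without endpoints. A *$\Gamma$-cell* is a product of $D$ gaps.

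We say that $\Gamma$ is *adapted* to a finite set $S$ if it avoids $S$ and meets every component of $\mathbb R\setminus S$. The points of $S$ then lie in distinct bounded gaps. For $\mathcal U\subset\mathcal G^3$, let $\mathcal U\mu$ be the set of distributions $B_\#\mu$, where $B$ ranges over the blocks with parameters in $\mathcal U$.

**Lemma 3.** *For every nonempty open $\mathcal U\subset\mathcal G^3$, there is a finite set $S\subset\mathbb R$ with the following property. For any Cantor sets $\Gamma,\Gamma'$ adapted to $S$, there is a bijection $\pi$ from $\Gamma$-cells to $\Gamma'$-cells such that $\nu\in\overline{\mathcal U\mu}$ whenever $\mu,\nu\in\mathcal P$ satisfy:*

- *$\mu$ has atomless marginals and gives full mass to the union of the $\Gamma$-cells;*
- *$\nu(\pi I)=\mu(I)$ for every $\Gamma$-cell $I$.*

*Proof.* **An invariant grid.** Choose disjoint countable dense sets $Q_1,\dots,Q_D\subset\mathbb R$ whose union is linearly independent over the field generated by the entries of $R$. This can be done one point at a time, since the span of finitely many points is countable. Let $Q=\prod_kQ_k$.

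For distinct $q,q'\in Q$, each sum $\sum_jR_{kj}(q_j-q'_j)$ is a nontrivial linear combination, because $R$ has no zero entry. Hence $RQ$ is in general position. By Lemma 1, some $(C^0,\Psi^0,E^0)\in\mathcal U$ satisfies $\Psi^0(RQ)=RQ$.

Choose a finite $S$ and $\eta>0$ such that $\mathcal U$ contains every triple for which the coordinate functions of $C,\Psi,E^{-1}$ are within $\eta$ of those of $C^0,\Psi^0,(E^0)^{-1}$ on $S$.

**The bijection.** By Cantor's theorem, a finite increasing partial map between countable dense linear orders without endpoints extends to an order isomorphism. So there is an order isomorphism $c_k$ from the bounded gaps of $\Gamma$ onto $Q_k$ that sends the gap containing each $t\in S$ to within $\eta/2$ of $C^0_k(t)$. Define $d_k$ likewise, using $\Gamma'$ and $(E_k^0)^{-1}$.

For a bounded cell $I$, define the bounded cell $\pi I$ by
$$Rd(\pi I)=\Psi^0(Rc(I)).$$
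For an unbounded cell $I$, define $J=\pi I$ factor by factor. If $I_k$ is the left or right unbounded gap, let $J_k$ be the corresponding gap of $\Gamma'$. Otherwise, let $d_k(J_k)=c_k(I_k)$. Both rules are bijective, and neither depends on $\mu$ or $\nu$.

**Approximation.** Fix $0<\epsilon<\eta/2$. Choose distinct cells $I^1,\dots,I^n$ of positive $\mu$-mass and total mass at least $1-\epsilon$, and put $J^i=\pi I^i$. Let $\mathcal I_k$ consist of the $k$-th factors of the $I^i$, the gaps that meet $S$, and the two unbounded gaps. Define $\mathcal J_k$ likewise.

Choose $\Psi^*\in\mathcal G$ whose coordinate functions agree with those of $\Psi^0$ on $S$ and equal the identity outside some interval $[-M,M]$. We also require $\Psi^*=\Psi^0$ at the points $Rc(I^i)$ with $I^i$ bounded. These are finitely many interpolation conditions, all consistent with monotonicity.

It remains to label the unbounded gaps. In coordinate $k$, give the left and right gaps labels in $Q_k$ within distance $1$ of $-N^k$ and $N^k$ respectively, using the same labels for $c_k$ and $d_k$. For large $N$, the labelings are strictly increasing on the finite families $\mathcal I_k$ and $\mathcal J_k$. The $c(I^i)$ are then distinct points of $Q$, so the $Rc(I^i)$ are in general position.

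If $I^i$ is unbounded, its unbounded factor of highest index dominates every coordinate of $Rc(I^i)$. For large $N$, all these coordinates exceed $M$ in absolute value, and so
$$\Psi^*(Rc(I^i))=Rc(I^i)=Rd(J^i).$$
For bounded $I^i$, the identity $\Psi^*(Rc(I^i))=Rd(J^i)$ holds by the definition of $\pi$.

Apply Lemma 2 to $\mu(\cdot\mid I^i)$ and $\nu(\cdot\mid J^i)$. By (b), the resulting block has parameters in $\mathcal U$. By (a) and the equalities $\mu(I^i)=\nu(J^i)$, it sends $\mu$ to within $2\epsilon$ of $\nu$. ∎

### A.2 Overlapping Cells Exchange Mass

**Lemma 4.** *Let $\Gamma,\Gamma'$ be disjoint Cantor sets, and let $a$ be a probability vector on the $\Gamma$-cells with all entries positive. There are a finitely supported probability vector $b_0$ on the $\Gamma'$-cells and $\kappa>0$ with the following property. For every probability vector $b$ with $\|b-b_0\|_1\le\kappa$, some absolutely continuous distribution $\lambda$ satisfies*
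$$\lambda(I)=a(I),\qquad\lambda(J)=b(J)$$
*for all $\Gamma$-cells $I$ and all $\Gamma'$-cells $J$.*

*Proof.* The gaps of $\Gamma$ and $\Gamma'$ together cover $\mathbb R$, and the unbounded gaps cover the complement of a compact set. Choose a finite subcover consisting of $\Gamma$-gaps $\mathcal I$ and $\Gamma'$-gaps $\mathcal J$. Its intersection graph is bipartite, and it is connected because $\mathbb R$ is connected.

Every gap of $\Gamma$ meets a member of $\mathcal J$. Indeed, it has an endpoint in $\Gamma$, and that endpoint must be covered by $\mathcal J$. Symmetrically, every gap of $\Gamma'$ meets a member of $\mathcal I$.

Join a $\Gamma$-cell to a $\Gamma'$-cell when they intersect. Call a $\Gamma$-cell a *hub* if all its factors lie in $\mathcal I$, and define $\Gamma'$-hubs using $\mathcal J$. There are finitely many hubs, and every cell is adjacent to a hub of the other kind.

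The hubs also induce a connected graph. Suppose two $\Gamma$-hubs differ in one factor, and the two differing gaps meet a common member of $\mathcal J$. Then the hubs have a common neighbor that is a $\Gamma'$-hub. Such moves connect all $\Gamma$-hubs, one coordinate at a time, and every $\Gamma'$-hub is adjacent to one of them.

Define edge weights $\omega_0$ by dividing each $a(I)$ equally among the $\Gamma'$-hubs adjacent to $I$. Let $b_0(J)=\sum_I\omega_0(I,J)$, and let $\kappa>0$ be the least weight of an edge between two hubs.

Fix a $\Gamma'$-hub $J_*$ and put $\Delta_J=b(J)-b_0(J)$. For each $J\ne J_*$, choose a simple path from $J_*$ to $J$ whose interior vertices are hubs. Add
$$-\Delta_J,\ +\Delta_J,\ \dots,\ -\Delta_J,\ +\Delta_J$$
to its successive edges. These changes are absolutely summable. The resulting weights $\omega$ have marginals $a$ and $b$, since $\sum_J\Delta_J=0$.

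An edge between two hubs changes by at most $\|b-b_0\|_1\le\kappa$. Any other edge that changes is the last edge of the path to a non-hub $J$, and it increases by $\Delta_J=b(J)\ge0$. Hence $\omega\ge0$, and we may take
$$\lambda=\sum_{I\cap J\neq\emptyset}\omega(I,J)\,\gamma(\cdot\mid I\cap J).\qquad∎$$

### A.3 Nine Layers Gaussianize Exactly

The next lemma is a standard fact about category-preserving maps (see, e.g., Melleray and Tsankov, 2013).

**Lemma 5.** *Let $f:X\to Y$ be a continuous map between Polish spaces, with dense image. Suppose that $\overline{f(U)}$ has nonempty interior for every nonempty open $U$. Then $f(X)$ is comeager.*

*Proof.* By hypothesis, the preimage of a closed nowhere dense set is closed and nowhere dense. Hence preimages of meager sets are meager.

The set $f(X)$ is analytic, so it differs from an open set by a meager set (Kechris, 1995, Theorem 21.6). If it were not comeager, then $f(X)\cap V$ would be meager for some nonempty open $V$. The open set $f^{-1}(V)$ would then be both nonempty and meager, which is impossible. ∎

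**Lemma 6.** *If $\mu$ is regular, then the set $O(\mu)=\{(B_2B_1)_\#\mu: B_1,B_2\text{ are blocks}\}$ is comeager in $\mathcal P$.*

*Proof.* We apply Lemma 5 to the map $\mathcal G^3\times\mathcal G^3\to\mathcal P$ that parameterizes $O(\mu)$. Its image is dense: take $B_2$ to be the identity, and use Lemma 2 with the single box $\mathbb R^D$, zero labels and $\Psi^*$ the identity.

Now let $\mathcal U_1,\mathcal U_2\subset\mathcal G^3$ be nonempty and open, and let $S_1,S_2$ be the finite sets given by Lemma 3. Choose Cantor sets $\Gamma_0,\Gamma_1$ adapted to $S_1$ and $\Gamma_2,\Gamma_3$ adapted to $S_2$, such that

- $\Gamma_0$ is null for every marginal of $\mu$;
- $\Gamma_1\cap\Gamma_2=\emptyset$.

To do so, take unions of one Cantor set from each component of $\mathbb R\setminus S_i$. The first condition can be met because every interval contains uncountably many disjoint Cantor sets. The second can be met because $\Gamma_1$ is closed and nowhere dense.

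Lemma 3 gives a bijection $\pi_1$ from $\Gamma_0$-cells to $\Gamma_1$-cells, and a bijection $\pi_2$ from $\Gamma_2$-cells to $\Gamma_3$-cells. Put $a(I)=\mu(\pi_1^{-1}I)$. This is a probability vector, and its entries are positive because $\mu$ has full support. Apply Lemma 4 to $\Gamma_1,\Gamma_2$ and $a$ to obtain $b_0$ and $\kappa$. Let $m$ be the size of the support of $b_0$, and define
$$V=\Big\{\nu\in\mathcal P:\ \nu(\pi_2J)>b_0(J)-\frac{\kappa}{2m}\ \text{ whenever } b_0(J)>0\Big\}.$$
This set is nonempty, and it is weakly open because cells are open.

Suppose that $\nu\in V$ gives full mass to the union of the $\Gamma_3$-cells. Then $b(J)=\nu(\pi_2J)$ is a probability vector, and
$$\|b-b_0\|_1=2\sum_J\big(b_0(J)-b(J)\big)_+\le\kappa.$$
Let $\lambda$ be the distribution given by Lemma 4. Two applications of Lemma 3 show that
$$\lambda\in\overline{\mathcal U_1\mu},\qquad\nu\in\overline{\mathcal U_2\lambda}.$$
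Each fixed block acts continuously on $\mathcal P$, so $\nu\in\overline{\mathcal U_2\,\mathcal U_1\mu}$.

Such $\nu$ are dense in $V$, because the union of the $\Gamma_3$-cells is dense in $\mathbb R^D$. Therefore $V\subset\overline{\mathcal U_2\,\mathcal U_1\mu}$, and Lemma 5 applies. ∎

*Proof of Theorem 1.* (i) The comeager sets $O(\mu)$ and $O(\nu)$ intersect, so there are blocks with
$$(B_2B_1)_\#\mu=(B_4B_3)_\#\nu.$$
The map $B_3^{-1}B_4^{-1}B_2B_1$ sends $\mu$ to $\nu$ and is a product of four blocks. At each of the three junctions, two marginal layers are adjacent and merge into one. This leaves nine layers, in the stated form.

(ii) Homeomorphisms preserve full support and the absence of atoms, which gives necessity. Conversely, let $\mu$ have both properties and let $X,X'\sim\mu$ be independent. Then $X\ne X'$ almost surely. For an independent Haar rotation $R_1$, every coordinate of $R_1(X-X')$ is therefore almost surely nonzero. By Fubini's theorem, $(R_1)_\#\mu$ has atomless marginals for almost every $R_1$. Apply (i) to $(R_1)_\#\mu$ and $\gamma$. ∎

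*Proof of Corollary 1.* Take $T$ from Theorem 1. Replace each of its univariate maps $\psi$ by the kernel map with anchors $m_j=\psi^{-1}\big(\Phi^{-1}(j/(K+1))\big)$ and bandwidths $1/K$. The corresponding logistic mixture converges weakly to the law with continuous CDF $\Phi\circ\psi$. The kernel maps thus converge pointwise to $\psi$. This is convergence in $\mathcal G$, so the layers, their inverses and their compositions converge locally uniformly. ∎

*Proof of Corollary 2.* Let $k=n/r$. Take $2k-1$ tilings with horizontal shifts $0,1,0,\dots,1,0$, followed by $2k-1$ tilings with the same vertical shifts. Any pixel can reach any other by moving within one patch of each successive tiling.

Consider a product $R=P_{4k-2}\cdots P_1$ of rotations based on these tilings, with diagonal blocks in $SO(r^2)$. Each entry of $R$ equals $\pm1$ for a suitable choice of signed permutation blocks. Each entry is also analytic on a connected manifold, so it is nonzero for almost every choice of blocks. Hence some such $R$ has no zero entry, and $R^\top$ is a product of the same length. Inserting identity marginal layers into the flow of Theorem 1(i) gives depth $8(4k-2)+1\le32k$.

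For the lower bound, each pixel of $T^{-1}(Z)$ depends only on the pixels of $Z\sim\gamma$ within cyclic sup-distance $L(r-1)$. Two pixels at distance $\lfloor n/2\rfloor$ are therefore independent unless $2L(r-1)\ge\lfloor n/2\rfloor$. A nondegenerate Gaussian in which they are correlated requires this inequality. ∎

### A.4 Exact Layers Must Be Rough

We use the metric entropy method of Kolmogorov and Tikhomirov (1959).

*Proof of Theorem 2.* Let $\Omega=[0,1]^D$. Let $\mathcal X$ be the Banach space of $C^s$ functions on $\mathbb R^D$ that vanish outside $\Omega$ and have integral zero. Fix positive integers $L,M,\Lambda$ and a rational $\alpha\in(0,1]$ with
$$\theta:=\alpha^{L-1}>\frac{s+1}{D}.$$
Let $\mathcal T$ be the set of $L$-layer flows that satisfy two conditions:

- for inputs in $\Omega$, all intermediate vectors, including the output, lie in $[-M+1,M-1]^D$;
- on $[-M,M]$, every inverse univariate map is bounded by $\Lambda$ and is $\alpha$-Hölder with constant $\Lambda$.

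Let $\mathcal N$ be the set of $u\in\mathcal X$ for which $\varphi+u$ is a density Gaussianized by a member of $\mathcal T$. We show that $\mathcal N$ is nowhere dense. Implied constants below do not depend on $\epsilon$ or $n$.

**Counting flows.** Classify the members of $\mathcal T$ by recording their rotation entries to precision $\epsilon$. For each inverse univariate map $g$, also record the integers $\lfloor g(t)/\epsilon\rfloor$ on a grid of spacing $\epsilon^{1/\alpha}$ in $[-M,M]$. This is a nondecreasing sequence of length $O(\epsilon^{-1/\alpha})$ with $O(1/\epsilon)$ possible values. The number of classes is therefore at most
$$\exp\big(O(\epsilon^{-1}\log(1/\epsilon))\big).$$

Let $T,\tilde T$ lie in the same class. Their corresponding inverse univariate maps differ by $O(\epsilon)$ on $[-M,M]$. Run both inverse flows from a point $z$ for which $T^{-1}(z)\in\Omega$ or $\tilde T^{-1}(z)\in\Omega$. The discrepancy after one layer is $O(\epsilon)$, and each further layer turns a discrepancy $e$ into $O(e^\alpha+\epsilon)$. For small $\epsilon$ the discrepancy stays below $1$, so both trajectories remain in $[-M,M]^D$ and the final discrepancy is $O(\epsilon^\theta)$.

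It follows that, for every $1$-Lipschitz $f$ vanishing outside $\Omega$,
$$\Big|\int f\circ T^{-1}\,d\gamma-\int f\circ\tilde T^{-1}\,d\gamma\Big|=O(\epsilon^\theta).\tag{1}$$

**Counting densities.** Fix a nonzero smooth function $\chi$ with integral zero and support in $(0,1)^D$. For a binary word $\xi$ indexed by $j\in\{0,\dots,n-1\}^D$, put
$$u_\xi(x)=n^{-s}\sum_j\xi_j\,\chi(nx-j).$$
These functions are bounded in $\mathcal X$ uniformly in $n$. For $n^D\ge8$, the Varshamov–Gilbert bound gives at least $2^{n^D/8}$ words with pairwise Hamming distance at least $n^D/8$ (Tsybakov, 2009, Lemma 2.9).

For two such words, let $f=c_1n^{s-1}(u_\xi-u_{\xi'})$. For a suitable constant $c_1>0$, this function is $1$-Lipschitz and satisfies
$$\int f\,(u_\xi-u_{\xi'})\,dx\ge c_2n^{-s-1}$$
with a constant $c_2>0$.

Suppose $\mathcal N$ were dense in a ball centered at $u$. For a fixed small $\rho>0$, that ball contains all the functions $u+\rho u_\xi$. Approximating them by members of $\mathcal N$ gives at least $2^{n^D/8}$ flows in $\mathcal T$, any two of which make the left side of (1) at least $c_2\rho\,n^{-s-1}/2$ for some $f$.

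Take $\epsilon$ to be a sufficiently small constant multiple of $n^{-(s+1)/\theta}$. By (1), these flows lie in distinct classes. Hence
$$n^D=O\big(n^{(s+1)/\theta}\log n\big),$$
which contradicts $(s+1)/\theta<D$.

There are countably many choices of $(L,M,\Lambda,\alpha)$. By Baire's theorem, some $u\in\mathcal X$ with $\sup|u|\le\frac12\min_\Omega\varphi$ lies in none of the sets $\mathcal N$. Put $p=\varphi+u$. A flow violating the theorem would belong to one of the sets $\mathcal T$, after decreasing $\alpha$ slightly to a rational number if necessary. This would place $u$ in the corresponding $\mathcal N$. ∎

*Proof of Corollary 3.* Suppose a density $q$ has $q/\varphi$ bounded between positive constants. This property survives rotation, and each marginal $q_k$ is then comparable to the standard normal density. The exact marginal Gaussianization $\Psi$ is therefore locally bi-Lipschitz.

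Since $\Psi$ sends $\prod_kq_k$ to $\gamma$, the new density ratio is $(q/\prod_kq_k)\circ\Psi^{-1}$, which is again bounded between positive constants. By induction, every layer produced from $p$ is locally bi-Lipschitz. Theorem 2 with $\alpha=1$ excludes termination. ∎

### A.5 Two Layers Are Not Enough

Let $D\ge2$, and let $\mu$ be an equal mixture of $\gamma$ and a univariate Gaussian on a line $\ell$. This distribution has no atoms and has full support. Suppose that $T=\Psi_2R_2\Psi_1R_1$ Gaussianizes it.

Then $T(\ell)$ has positive Lebesgue measure. By the Lebesgue density theorem, it contains the corners of a nondegenerate rectangle with sides parallel to $e_1$ and $e_2$. Applying $R_2^\top\Psi_2^{-1}$ shows that $\Psi_1R_1(\ell)$ contains the corners of a rectangle with nonzero orthogonal side vectors $u,v$.

Each coordinate is monotone along the curve $\Psi_1R_1(\ell)$. All differences of its points thus lie in $W\cup(-W)$ for some closed orthant $W$. After changing signs, we may assume that $u,v\in W$. Orthogonality then forces $u$ and $v$ to have disjoint supports. The diagonal $u-v$ consequently lies in neither $W$ nor $-W$, a contradiction. ∎
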